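# A COMPACTNESS PRINCIPLE FOR FINITE FAMILIES OF PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITHOUT WEAK CONTINUITY, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of pseudomonotone bifunctions need not be pseudomonotone. We show that, in a real Hilbert space, such averages nevertheless keep the compactness property on which the theory of monotone operators rests. The bifunctions are assumed to be norm upper semicontinuous in the first variable, and convex and Lipschitz on bounded sets in the second. No weak continuity is assumed. We prove Peano's existence theorem for the dynamics of every finite family. If one member, such as a viscosity term, is strongly pseudomonotone and has positive weight, the averaged problem on a bounded set has a nonempty compact solution set. Bounded iterates of a method with vanishing, nonsummable steps and one strongly convex program per step are then relatively compact in norm. For unconstrained, continuously differentiable, $L$-Lipschitz operators with viscosity $\mu$, bounded invariant sets have Hausdorff dimension at most $L/\mu$, however large the family is. Examples show that this bound is sharp up to rounding, that solvability fails for two operators without viscosity, and that Peano's theorem fails for demicontractive operators.

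**Keywords.** Equilibrium problem, Pseudomonotone bifunction, Viscosity method, Operator of class $(S_+)$, Peano theorem, Demicontractive operator.

**2020 Mathematics Subject Classification.** 47H05, 47H08, 47J20, 34G20, 90C33

## 1. Introduction

Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem (EP) for $h:Q\times Q\to\mathbb R$ asks for $x\in Q$ with $h(x,y)\ge0$ for all $y\in Q$. Its solution set is denoted by $EP(h,Q)$. For $h(x,y)=\langle F(x),y-x\rangle$ it is a variational inequality. A single problem that is pseudomonotone in the sense of Karamardian [1] is solvable on bounded sets under very mild continuity; see [2, 3].

Chugh, Batra, Kumar and Rehman [4] consider a finite family $h_1,\dots,h_N$ of pseudomonotone bifunctions, together with demicontractive operators. Their algorithm merges the family by averaging and adds a viscosity term. Their hypotheses ask for continuity, whereas their passage to a weak limit [4, (3.59)] invokes weak continuity. This raises a basic question. What survives in infinite dimensions, under norm continuity alone, when a pseudomonotone family is replaced by an average

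$$h_\alpha=\sum_{j=1}^N\alpha_jh_j,\qquad \alpha\in\Delta=\Big\{\alpha\in[0,1]^N:\sum_j\alpha_j=1\Big\}?\tag{1.1}$$

At first sight nothing does. Every bounded continuous vector field on $\mathbb R^d$ is an average of pseudomonotone ones (Example 5.2). For arbitrary continuous fields on a Hilbert space, the theorems of Brouwer and Peano both fail; for the latter see Godunov [5]. Accordingly, work on sums and expectations, such as [6, 7], places a generalized monotonicity hypothesis on the sum itself. Work on regularizing even one pseudomonotone problem, such as [8, 9], assumes weak continuity or weak upper semicontinuity.

On the other hand, there are topological notions of monotonicity that are stable under addition. These include the pseudomonotonicity of Brezis [10], the quasimonotonicity of Hess [11], and the class $(S_+)$ of Browder's degree theory [12]. They are usually treated as a theory separate from Karamardian's. Inoan and Kolumbán [13] studied a common generalization of the algebraic and topological notions of pseudomonotonicity.

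In this paper we show that, for operators bounded on bounded sets, Karamardian's condition implies Hess's. For bifunctions satisfying Assumption 1 below, the statement is

$$x_n\rightharpoonup w\quad\Longrightarrow\quad\limsup_{n\to\infty}h(x_n,w)\le0.\tag{1.2}$$

We have not found this implication in the literature. Unlike pseudomonotonicity, (1.2) passes to sums. Under Assumption 1 we obtain the following for every finite family:

1. the averaged problem with a viscosity term has a nonempty compact solution set, if $Q$ is bounded or the family has a common solution;
2. the projected dynamics has a local solution from every point, for arbitrary measurable weights;
3. with a fixed viscosity term and vanishing, nonsummable steps, bounded iterates are relatively compact in norm.

We apply the principle to variational inequalities, fixed point problems and stochastic problems. For smooth unconstrained Lipschitz problems we bound the dimension of the viscous dynamics independently of $N$ and $H$. We also determine which linear operators are limits of sums of pseudomonotone ones. We denote the set of common solutions by $\Gamma=\bigcap_jEP(h_j,Q)$. It may be empty unless stated otherwise.

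## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. If $x_n\rightharpoonup w$, then for each $c\in H$,

$$\|x_n-c\|^2=\|x_n-w\|^2+\|w-c\|^2+o(1).\tag{2.1}$$

**Definition 2.1.** A bifunction $h$ is *pseudomonotone with modulus* $\gamma\ge0$ if

$$h(x,y)\ge0\ \text{ implies }\ h(y,x)\le-\gamma\|x-y\|^2\quad\text{for all }x,y\in Q.$$

The case $\gamma=0$ is pseudomonotonicity, and the case $\gamma>0$ is strong pseudomonotonicity. The same terms apply to $F:Q\to H$ through $h(x,y)=\langle F(x),y-x\rangle$.

Multiplying a pseudomonotone operator by a positive function of $x$ gives a pseudomonotone operator.

**Definition 2.2.** An operator $F:Q\to H$ is called

(i) *quasimonotone in the sense of Hess* if $x_n\rightharpoonup w$ implies $\liminf\langle F(x_n),x_n-w\rangle\ge0$;

(ii) *of class $(S_+)$* if $x_n\rightharpoonup w$ and $\limsup\langle F(x_n),x_n-w\rangle\le0$ imply $x_n\to w$;

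(iii) *$\tau$-demicontractive*, where $\tau\in[0,1)$, if it has a fixed point and $\|Fx-p\|^2\le\|x-p\|^2+\tau\|x-Fx\|^2$ for every $x$ and every fixed point $p$.

**Lemma 2.3** ([14]). *Let $K$ be nonempty, compact and convex. If $h(x,x)=0$, $h(\cdot,y)$ is upper semicontinuous and $h(x,\cdot)$ is convex for all $x,y\in K$, then $EP(h,K)\ne\emptyset$.*

**Lemma 2.4.** *A uniformly bounded sequence of $L$-Lipschitz curves in $Q$ has a subsequence that converges weakly, at every time, to an $L$-Lipschitz curve in $Q$.*

*Proof.* Extract a subsequence converging weakly at all rational times. The Lipschitz bound extends the convergence to all times. The set $Q$ is weakly closed and the norm is weakly lower semicontinuous. □

For bounded $B\subset H$, let $\chi(B)$ be the infimum of those $r$ for which finitely many balls of radius $r$ cover $B$. The next formula is standard.

**Lemma 2.5.** *For nonempty bounded $B$, we have $\chi(B)=\sup\{\limsup\|x_n-w\|:\ x_n\in B,\ x_n\rightharpoonup w\}$.*

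*Proof.* If $r>\chi(B)$, every sequence in $B$ has a subsequence in one ball of radius $r$. By (2.1), the supremum is at most $r$.

If $0<r<\chi(B)$, then $B$ does not lie within distance $r$ of any finite-dimensional subspace. Choose $x_n\in B$ at distance more than $r$ from $\operatorname{span}\{x_1,\dots,x_{n-1}\}$. A subsequence converges weakly to a point $w$ in the closed span of all the $x_n$. Along it, $\liminf\|x_n-w\|\ge r$. □

For a bounded linear operator $A$, let $\omega_k(A)$ be the supremum of $\|Ae_1\wedge\dots\wedge Ae_k\|$ over orthonormal $k$-tuples. Put $\omega_0=1$ and $\omega_{k+s}=\omega_k^{1-s}\omega_{k+1}^s$ for $0<s<1$.

**Lemma 2.6** ([15, Theorem V.3.1]). *Let $S:H\to H$ be continuously Fréchet differentiable, and let $X$ be compact with $S(X)=X$. If $\sup_{x\in X}\omega_d(DS(x))<1$ for some $d>0$, then the Hausdorff dimension satisfies $\dim_HX\le d$.*

**Assumption 1.** *The bifunction $h$ satisfies:*

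1. *$h(x,x)=0$ for all $x\in Q$, and $h$ is pseudomonotone.*
2. *$h(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in Q$.*
3. *$h(x,\cdot)$ is convex, and for each bounded $B\subset Q$ there is $L_B$ such that $|h(x,y)-h(x,z)|\le L_B\|y-z\|$ for $x,y,z\in B$.*

Condition 3 makes $h(x,\cdot)$ weakly lower semicontinuous. Conditions 2 and 3 make $h$ jointly upper semicontinuous in norm. For $h(x,y)=\langle F(x),y-x\rangle$, both conditions hold if $F$ is continuous and bounded on bounded sets.

## 3. Main Results

Throughout this section, $h_1,\dots,h_N$ satisfy Assumption 1 and have moduli $\gamma_1,\dots,\gamma_N\ge0$. For $\alpha\in\Delta$ we put $\gamma_\alpha=\sum_j\alpha_j\gamma_j$.

**Theorem 3.1** (Compactness principle). *Let $x_n\in Q$ and $x_n\rightharpoonup w$.*

*(i) If $h$ satisfies conditions 1 and 3 of Assumption 1, then $\limsup h(x_n,w)\le0$.*

*(ii) For every $\alpha\in\Delta$,*

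$$\limsup_{n\to\infty}\big[h_\alpha(x_n,w)+\gamma_\alpha\|x_n-w\|^2\big]\le0.\tag{3.1}$$

*Proof.* (i) Suppose not. After passing to a subsequence, $h(x_n,w)\ge\delta>0$ for all $n$. Fix $n$. Weak lower semicontinuity gives $h(x_n,x_m)>0$ for all large $m$. Hence

$$h(x_m,x_n)\le0\quad\text{for all large }m.\tag{3.2}$$

Let $L>0$ be a constant from condition 3 for the closed convex hull of the sequence. By Mazur's lemma, some convex combination $z$ of finitely many $x_n$ satisfies $L\|z-w\|<\delta$. By (3.2) and convexity, $h(x_m,z)\le0$ for large $m$. Then $h(x_m,w)\le L\|z-w\|<\delta$, a contradiction.

(ii) The upper limit is subadditive, so it suffices to treat one member $h$ with modulus $\gamma$.

*Case 1: $w\in EP(h,Q)$.* Then $h(w,x_n)\ge0$, so $h(x_n,w)\le-\gamma\|x_n-w\|^2$ for all $n$.

*Case 2: $h(w,v)<0$ for some $v\in Q$.* As in Minty's device, put $z=(1-t)w+tv$. By condition 2, $h(z,v)<0$ for all small $t>0$. Since

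$$0=h(z,z)\le(1-t)h(z,w)+t\,h(z,v),$$

we get $h(z,w)>0$. Therefore $h(z,x_n)>0$ for large $n$, and so $h(x_n,z)\le-\gamma\|x_n-z\|^2$. Let $L$ be a constant for the closed convex hull of $v$ and the sequence. For large $n$,

$$h(x_n,w)+\gamma\|x_n-w\|^2\le\big(L+2\gamma\|x_n-w\|\big)\,t\,\|v-w\|.$$

Let $n\to\infty$ and then $t\to0$. □

**Remark 3.2.** Part (i) uses no continuity in the first variable. Its proof works in any Banach space, and it needs only the implication $h(x,y)>0\Rightarrow h(y,x)\le0$.

With (3.1) available, the next proof follows the usual pattern for operators of class $(S_+)$ [12].

**Theorem 3.3.** *Let $\alpha\in\Delta$ and $\gamma_\alpha>0$.*

*(i) Let $\{x_n\}\subset Q$ be bounded, with $\liminf h_\alpha(x_n,y)\ge0$ for every $y\in Q$. Then $\{x_n\}$ is relatively compact in norm and its cluster points belong to $EP(h_\alpha,Q)$.*

*(ii) Suppose that $Q$ is bounded, or that there are $p\in Q$ and $r>0$ with $h_\alpha(x,p)<0$ whenever $x\in Q$ and $\|x-p\|\ge r$. Then $EP(h_\alpha,Q)$ is nonempty and compact.*

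*Proof.* (i) Let a subsequence converge weakly to $w$. The hypothesis with $y=w$ and (3.1) show that it converges strongly. Condition 2 then gives $h_\alpha(w,y)\ge0$ for all $y$.

(ii) First let $Q$ be bounded. For each finite nonempty $Y\subset Q$, Lemma 2.3 gives $x_Y\in EP(h_\alpha,\operatorname{conv}Y)$. Order the sets $Y$ by inclusion and let $w\in Q$ be a weak cluster point of the net $\{x_Y\}$.

Fix $y\in Q$. We can choose inductively $Y_k\supset\{w,y\}$ so that $x_k=x_{Y_k}$ satisfies

$$|\langle x_k-w,x_i-w\rangle|\le1/k\quad\text{for }i<k.$$

The bounded sequence $\{x_k-w\}$ then converges weakly to zero in its own closed span, and hence in $H$. Since $h_\alpha(x_k,w)\ge0$, inequality (3.1) gives $x_k\to w$. Since $h_\alpha(x_k,y)\ge0$, condition 2 gives $h_\alpha(w,y)\ge0$. Thus $w$ is a solution.

In the second case, let $x$ solve the problem on $\{y\in Q:\|y-p\|\le r\}$. Then $h_\alpha(x,p)\ge0$, so $\|x-p\|<r$. Hence $x$ is a local minimizer on $Q$ of the convex function $h_\alpha(x,\cdot)$, and therefore a global one. So $x\in EP(h_\alpha,Q)$.

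In both cases the solution set is bounded, and (i) shows that it is compact. □

**Corollary 3.4.** *Let $\alpha\in\Delta$, let $\mu>0$, and let $\phi:Q\to H$ be $\delta$-Lipschitz with $\delta<1$. If $Q$ is bounded or $\Gamma\ne\emptyset$, then the set of $x\in Q$ satisfying*

$$h_\alpha(x,y)+\mu\langle x-\phi(x),y-x\rangle\ge0\quad\text{for all }y\in Q\tag{3.3}$$

*is nonempty and compact. If $Q$ is bounded, then $\sup_{x\in Q}\inf_{y\in Q}h_\alpha(x,y)=0$.*

*Proof.* The bifunction $h_0(x,y)=\langle x-\phi(x),y-x\rangle$ satisfies Assumption 1 with modulus $1-\delta$. Add it to the family and use the weights $(\mu,\alpha)/(1+\mu)$. If $p\in\Gamma$, then $h_\alpha(x,p)\le0$ and

$$h_0(x,p)\le-(1-\delta)\|x-p\|^2+\|\phi(p)-p\|\,\|x-p\|.$$

So Theorem 3.3(ii) applies in both cases. For the last assertion take $\phi\equiv u\in Q$. A solution of (3.3) satisfies $h_\alpha(x,\cdot)\ge-\mu(\operatorname{diam}Q)^2$, and $\mu$ is arbitrary. □

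We turn to an iteration that solves one strongly convex program for the whole family. Unit vectors are allowed as weights, so sequential orders are included.

**Algorithm 3.5.** Choose $x_0\in Q$.

*Step 1:* Choose $\alpha_n\in\Delta$ and $\lambda_n>0$.

*Step 2:* Compute

$$x_{n+1}=\operatorname{argmin}\Big\{h_{\alpha_n}(x_n,y)+\frac1{2\lambda_n}\|y-x_n\|^2:\ y\in Q\Big\}.\tag{3.4}$$

Put $t_n=\sum_{i<n}\lambda_i$. The *polygon* of the iteration is the piecewise affine curve $X$ with $X(t_n)=x_n$. Its weight function equals $\alpha_n$ on $[t_n,t_{n+1})$.

**Definition 3.6.** Let $I$ be an interval and let $\alpha:I\to\Delta$ be measurable. A locally Lipschitz curve $x:I\to Q$ is an *$\varepsilon$-trajectory* with weights $\alpha$ if there is a strongly measurable $\bar x:I\to Q$ such that, for almost every $t$,

$$\|\bar x(t)-x(t)\|\le\varepsilon,\qquad\langle\dot x(t),x(t)-y\rangle\le h_{\alpha(t)}(\bar x(t),y)+\varepsilon\quad\text{for all }y\in Q.\tag{3.5}$$

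A *trajectory* is a $0$-trajectory.

For variational inequalities, a trajectory is a solution of the projected system $\dot x\in-\sum_j\alpha_j(t)F_j(x)-N_Q(x)$, where $N_Q$ is the normal cone.

**Lemma 3.7.** *Let $B\subset Q$ be bounded. Let $L\ge1$ be a constant from condition 3, common to all $h_j$, for the set $\{y\in Q:d(y,B)\le1\}$. If $x_n\in B$, then $\|x_{n+1}-x_n\|\le L\lambda_n$, and $X$ is an $L^2\lambda_n$-trajectory on $[t_n,t_{n+1}]$.*

*Proof.* Write $h=h_{\alpha_n}$. We have $h(x_n,y)\ge-L\|y-x_n\|$ when $\|y-x_n\|\le1$, and hence for all $y\in Q$ by convexity. So the program (3.4) has a unique solution. Its optimality condition is

$$\langle x_{n+1}-x_n,x_{n+1}-y\rangle\le\lambda_n\big(h(x_n,y)-h(x_n,x_{n+1})\big),\quad y\in Q.$$

Taking $y=x_n$ gives the bound on the step. For $t_n<t<t_{n+1}$ we have $X(t)=x_{n+1}-(t_{n+1}-t)\dot X(t)$. Therefore

$$\langle\dot X(t),X(t)-y\rangle\le\langle\dot X(t),x_{n+1}-y\rangle\le h(x_n,y)+L^2\lambda_n.$$

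This is (3.5) with $\bar x(t)=x_n$. □

Two trajectories of a family may move apart. The next lemma shows that the gap between weak and strong convergence cannot grow.

**Lemma 3.8.** *Let $x^k$ be $\varepsilon_k$-trajectories on $[a,b]$ with weights $\alpha^k$, where $\varepsilon_k\to0$. Suppose that they are uniformly bounded, have a common Lipschitz constant, and satisfy $x^k(t)\rightharpoonup w(t)$ for every $t$.*

*(i) If $\gamma_{\alpha^k(t)}\ge\gamma\ge0$ for all $k$ and $t$, then*

$$\limsup_{k\to\infty}\|x^k(b)-w(b)\|^2\le e^{-2\gamma(b-a)}\limsup_{k\to\infty}\|x^k(a)-w(a)\|^2.\tag{3.6}$$

*(ii) If $x^k(t)\to w(t)$ for every $t$ and $\alpha^k\rightharpoonup\alpha$ in $L^2(a,b;\mathbb R^N)$, then $w$ is a trajectory with weights $\alpha$.*

*Proof.* (i) The curve $w$ is Lipschitz and lies in $Q$. Put $D_k=\|x^k-w\|^2$ and take $y=w(t)$ in (3.5). Almost everywhere,

$$\tfrac12\dot D_k+\gamma D_k\le e_k:=\sum_{j=1}^N\big[h_j(\bar x^k,w)+\gamma_j\|\bar x^k-w\|^2\big]^++|\langle\dot w,x^k-w\rangle|+C\varepsilon_k,$$

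where $C$ does not depend on $k$ or $t$. The functions $e_k$ are measurable and uniformly bounded.

For almost every $t$ we have $\bar x^k(t)\rightharpoonup w(t)$. Theorem 3.1, applied to each $h_j$, gives $e_k(t)\to0$. By dominated convergence, $\int_a^be_k\to0$. Finally,

$$D_k(b)\le e^{-2\gamma(b-a)}D_k(a)+2\int_a^be_k,$$

which proves (3.6).

(ii) The limit $\alpha$ takes values in $\Delta$ almost everywhere, because $\Delta$ is closed and convex. Fix $y\in Q$ and $s<t$. Integrating (3.5) gives

$$\begin{aligned}\tfrac12\|x^k(t)-y\|^2-\tfrac12\|x^k(s)-y\|^2\le{}&\sum_j\int_s^t\alpha_j^k\,h_j(w,y)\\&+\sum_j\int_s^t\big[h_j(\bar x^k,y)-h_j(w,y)\big]^++\varepsilon_k(t-s).\end{aligned}$$

The second sum tends to zero by condition 2 and dominated convergence. Hence

$$\tfrac12\|w(t)-y\|^2-\tfrac12\|w(s)-y\|^2\le\int_s^th_{\alpha(r)}(w(r),y)\,dr.$$

Let $s$ be a point of differentiability of $w$ and a Lebesgue point of $\alpha$. Divide by $t-s$ and let $t\downarrow s$. Condition 2 gives

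$$\langle\dot w(s),w(s)-y\rangle\le h_{\alpha(s)}(w(s),y).$$

The exceptional set of times does not depend on $y$. □

**Theorem 3.9** (Peano's theorem for finite families). *Let $x_0\in Q$ and let $\alpha:[0,\infty)\to\Delta$ be measurable. There is $T>0$ with the following properties.*

*(i) Consider polygons on $[0,T]$ that start at $x_0$, whose largest steps tend to zero and whose weights converge weakly in $L^2$ to $\alpha$. A subsequence converges in norm, uniformly on $[0,T]$, to a trajectory with weights $\alpha$.*

*(ii) A trajectory with weights $\alpha$ and $x(0)=x_0$ exists on $[0,T]$. If $Q$ is bounded or $\Gamma\ne\emptyset$, one exists on $[0,\infty)$.*

*Proof.* Take $B=\{x\in Q:\|x-x_0\|\le1\}$, take $L$ from Lemma 3.7, and put $T=1/L$.

(i) By induction, $\|x_n-x_0\|\le Lt_n\le1$ as long as $t_n\le T$. So the polygons are $L$-Lipschitz $\varepsilon_k$-trajectories with $\varepsilon_k\to0$. By Lemma 2.4, a subsequence converges weakly at every time to a curve $w$.

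All the polygons start at $w(0)=x_0$. Hence (3.6), with $a=0$ and $\gamma=0$, gives strong convergence at every time. The common Lipschitz bound makes the convergence uniform. By Lemma 3.8(ii), $w$ is a trajectory.

(ii) Use uniform partitions of $[0,T]$, and let $\alpha_n$ be the mean of $\alpha$ on $[t_n,t_{n+1}]$. These step functions converge to $\alpha$ in $L^2$, so (i) applies.

If $p\in\Gamma$, then $h_j(\cdot,p)\le0$ for all $j$, so $\|x(t)-p\|$ is nonincreasing along trajectories. In both of the stated cases, therefore, trajectories from $x_0$ stay in a fixed bounded set. The time $T$ can be chosen uniformly on this set, and the construction can be repeated indefinitely. □

**Theorem 3.10.** *In Algorithm 3.5 suppose that*

*(a) $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;*

*(b) $\inf_n\gamma_{\alpha_n}>0$;*

*(c) $\{x_n\}$ is bounded.*

*Then $\{x_n\}$ is relatively compact in norm. Each cluster point lies on a trajectory defined on all of $\mathbb R$ and consisting of cluster points. If also $\alpha_n\to\alpha$ and $x_n\rightharpoonup x^*$, then $x_n\to x^*$ and $x^*\in EP(h_\alpha,Q)$.*

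*Proof.* We use time shifts, as is usual in stochastic approximation [16]. Given a subsequence $\{x_{n_k}\}$, put $x^k(t)=X(t_{n_k}+t)$. By Lemma 3.7, on each compact interval these curves eventually satisfy the boundedness and Lipschitz conditions of Lemma 3.8, with $\varepsilon_k\to0$.

By a diagonal argument we may assume that $x^k(t)\rightharpoonup w(t)$ for all $t\in\mathbb R$, and that the weights converge weakly in $L^2$ on compact intervals.

Let $\gamma>0$ be the infimum in (b). Fix $b$ in (3.6) and let $a\to-\infty$. By (c), we get $x^k(b)\to w(b)$. The choice $b=0$ proves relative compactness. By Lemma 3.8(ii), $w$ is a trajectory. Each $w(b)$ is a cluster point because the steps tend to zero.

Under the last hypotheses, relative compactness gives $x_n\to x^*$. The trajectory $w$ is then constant and has the constant weight $\alpha$. So (3.5) reads $0\le h_\alpha(x^*,y)$ for all $y\in Q$. □

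**Remark 3.11.**

(i) The existence theorems in [2, 3] concern one pseudomonotone problem. The regularization results in [8, 9] concern one problem with weak continuity or weak upper semicontinuity. Corollary 3.4 covers every finite family and assumes the bound in condition 3 instead.

(ii) Existence of trajectories in Hilbert space is classical for continuous monotone fields [17] and, with constraints, for Lipschitz fields [18]. The fields in Theorem 3.9 need not be monotone, locally Lipschitz, compact or weakly continuous.

(iii) A viscosity term of fixed positive weight gives condition (b) of Theorem 3.10, whatever the remaining weights are.

(iv) Theorem 3.10 is a compactness theorem. It does not assert that the whole sequence always converges, and it does not justify the convergence theorem of [4], where the viscosity vanishes.

## 4. Applications

In Subsections 4.1 and 4.2, the operators $F_j:Q\to H$ are continuous, bounded on bounded sets and pseudomonotone with moduli $\gamma_j\ge0$. We put $G=\sum_j\alpha_jF_j$ with $\alpha\in\Delta$.

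### 4.1. Variational Inequality Problem

**Theorem 4.1.** *The operator $G$ is quasimonotone in the sense of Hess, and $G+\mu I$ is of class $(S_+)$ for every $\mu>0$. If $Q=H$, then:*

*(i) the equation $\dot x=-G(x)$ has a local forward $C^1$ solution from every point;*

*(ii) if the $F_j$ have a common zero, then $I+\lambda G$ is surjective, with compact fibres, for every $\lambda>0$.*

*Proof.* The first assertion follows from (3.1). The second follows from the first and from $\langle x_n,x_n-w\rangle=\|x_n-w\|^2+o(1)$.

For $Q=H$, a trajectory satisfies $\dot x=-G(x)$ almost everywhere, so it is $C^1$. Thus Theorem 3.9 gives (i). For (ii), apply Corollary 3.4 with a constant map $\phi$ and $\mu=1/\lambda$. □

In particular, for $Q=H$ Browder's degree [12] is available for $G+\mu I$. Part (ii) extends the surjectivity in Minty's theorem to such families.

### 4.2. Fixed Point Problem

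For a strongly monotone Lipschitz operator, a short projected step is a Banach contraction. For pseudomonotone families the same constant governs the measure of noncompactness.

**Theorem 4.2.** *Suppose that $G$ is $L$-Lipschitz with $L>0$, that $\gamma=\gamma_\alpha>0$, and that $0<\lambda<2\gamma/L^2$. Put*

$$T=P_Q(I-\lambda G),\qquad q=\max\{0,\,1-2\lambda\gamma+\lambda^2L^2\}^{1/2}<1,$$

*where $P_Q$ is the metric projection. Then $\chi(TB)\le q\,\chi(B)$ for every nonempty bounded $B\subset Q$. Every bounded orbit of $T$ is relatively compact.*

*Proof.* Let $x_n\in B$ and $Tx_n\rightharpoonup v$. Pass to a subsequence along which $\|Tx_n-v\|$ tends to its upper limit and $x_n\rightharpoonup w\in Q$. By (3.1),

$$\begin{aligned}\|Tx_n-Tw\|^2&\le(1+\lambda^2L^2)\|x_n-w\|^2-2\lambda\langle G(x_n)-G(w),x_n-w\rangle\\&\le q^2\|x_n-w\|^2+o(1).\end{aligned}$$

By (2.1) and Lemma 2.5,

$$\lim\|Tx_n-v\|\le\limsup\|Tx_n-Tw\|\le q\,\chi(B).$$

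Lemma 2.5, applied to $TB$, proves the inequality. If $B$ is a bounded orbit, then $\chi(B)=\chi(TB)$, so $\chi(B)=0$. □

### 4.3. Stochastic Equilibrium Problem

Here pseudomonotonicity is imposed on each scenario, and not on the expectation as in [7].

**Theorem 4.3.** *Let $Q$ be bounded, and let $\xi$ range over a probability space. Suppose that each $h_\xi$ satisfies Assumption 1, with an integrable constant $L_Q(\xi)$, and that $\xi\mapsto h_\xi(x,y)$ is measurable for all $x,y$. Put $h=\mathbb E\,h_\xi$. Then $h$ satisfies (1.2), and it has a trajectory on $[0,\infty)$ from every point of $Q$. Problem (3.3), with $h$ in place of $h_\alpha$, has a nonempty compact solution set.*

*Proof.* We have $|h_\xi|\le L_Q(\xi)\operatorname{diam}Q$. By the reverse Fatou lemma, (1.2) and condition 2 pass to $h$. Condition 3 and the identity $h(x,x)=0$ are immediate. For bounded $Q$, the proofs of Theorem 3.3, Corollary 3.4 and Theorem 3.9 use pseudomonotonicity only through (3.1). So they apply to $h$ with $\gamma=0$. □

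### 4.4. Dimension of the Viscous Dynamics

**Theorem 4.4.** *Let $F_j:H\to H$ be pseudomonotone, continuously Fréchet differentiable and $L$-Lipschitz. Let $\alpha\in\Delta$, $u\in H$ and $\mu>0$, and let $S_t$ be the flow of*

$$\dot x=-\sum_{j=1}^N\alpha_jF_j(x)-\mu(x-u).\tag{4.1}$$

*If $X$ is bounded and $S_tX=X$ for all $t\ge0$, then $\overline X$ is compact and*

$$\dim_H\overline X\le L/\mu.$$

*Proof.* Every point of $X$ is the endpoint of a solution on $(-\infty,0]$ that stays in $X$. After time is rescaled by $1+\mu$, these solutions are trajectories of the family enlarged by $I-u$, with modulus at least $\mu/(1+\mu)$. They have a common Lipschitz constant. Lemma 2.4 and (3.6), with $a\to-\infty$, show that $\overline X$ is compact. By continuity, $S_1\overline X=\overline X$.

Let $v\perp F_j(x)$. Pseudomonotonicity gives $\langle F_j(x+sv)-F_j(x),sv\rangle\ge0$ for all $s$. Hence $\langle DF_j(x)v,v\rangle\ge0$, which is the first-order condition of [19].

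Let $E$ be a subspace of dimension $k\ge1$. It has an orthonormal basis with $k-1$ vectors orthogonal to $F_j(x)$. Therefore

$$\operatorname{tr}\big(P_E\,DF_j(x)|_E\big)\ge-L.\tag{4.2}$$

The basis depends on $j$ but the trace does not, so (4.2) holds for the average as well.

By Liouville's formula, $k$-dimensional volumes under the linearization of (4.1) have logarithmic derivative at most $L-k\mu$. Thus $\omega_k(DS_1(x))\le e^{L-k\mu}$ for $k\ge1$.

Let $d>L/\mu$. If $d\ge1$, then $\omega_d\le e^{L-d\mu}<1$. If $d<1$, then $L<\mu$ and $\omega_d\le e^{d(L-\mu)}<1$. Lemma 2.6 completes the proof. □

### 4.5. Decomposition Problem

For linear operators, Theorem 3.1 is the only obstruction to approximate decomposition into a pseudomonotone family.

**Theorem 4.5.** *Let $Q$ be the closed unit ball. A bounded linear operator $A$ is a uniform limit on $Q$ of finite sums of bounded continuous pseudomonotone operators on $Q$ if and only if $A$ is the sum of a monotone and a compact linear operator.*

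*Proof.* Hess's condition passes to uniform limits. So if $A$ is such a limit, Theorem 4.1 gives $\liminf\langle Ae_n,e_n\rangle\ge0$ for every orthonormal sequence. Hence, for each $\varepsilon>0$, the spectral subspace of $(A+A^*)/2$ for $(-\infty,-\varepsilon]$ is finite-dimensional. The negative part $K$ of $(A+A^*)/2$ is therefore compact, and $A+K$ is monotone.

Conversely, compact operators are norm limits of operators of finite rank. With $M=\|a\|+1$, a rank-one operator can be written as

$$\langle a,x\rangle b=(M+\langle a,x\rangle)\,b+M(-b).$$

On $Q$, both terms are positive multiples of constant operators, so both are pseudomonotone. □

## 5. Examples

The following examples mark the limits of the results above.

**Example 5.1** (Solvability fails without viscosity). Regard $H=L^2(0,1;\mathbb C)$ as a real Hilbert space, and let $Q$ be its closed unit ball. Define

$$F_1(x)=(1+\|x\|^2)\,ix,\qquad F_2(x)(s)=i\Big(\big(s-\tfrac32\big)x(s)-\tfrac s2\Big).$$

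The operator $F_1$ is a positive multiple of a skew linear operator, so it is pseudomonotone. The operator $F_2$ is affine and monotone. Both are Lipschitz on $Q$. The variational inequality for their average has no solution.

*Proof.* A solution $x$ satisfies $F_1(x)+F_2(x)+\nu x=0$, where $\nu\ge0$ and $\nu(1-\|x\|)=0$. With $t=\|x\|^2-\frac12$, this says

$$(s+t-i\nu)\,x(s)=s/2\quad\text{for almost every }s.$$

If $t\ge0$, then $|x(s)|\le\frac12$, so $t\le-\frac14$, which is absurd. Thus $-\frac12\le t<0$ and $\nu=0$. But then $x(s)=s/(2(s+t))$, which is not square integrable. □

So the hypothesis $\gamma_\alpha>0$ cannot be dropped from Theorem 3.3, already for $N=2$. By Corollary 3.4, this problem has approximate solutions of every accuracy.

**Example 5.2** (Sharpness of the dimension bound). Let $V=(V_1,\dots,V_k)$ be bounded and continuous on $\mathbb R^k$, and let $M>k\sup\|V\|$. The $2k$ operators

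$$F_{i,\pm}(x)=\big(\pm M+kV_i(x)\big)e_i$$

are positive multiples of constant vectors, and their average is $V$. The choice $k=1$, $V(x)=-\min\{1,\sqrt{|x|}\}$ shows that the trajectories in Theorem 3.9 need not be unique.

Now let $1\le k<L/\mu$ and $V_i(x)=-(L/k)\tanh x_i$. Each $F_{i,\pm}$ is smooth and $L$-Lipschitz. For $u=0$, equation (4.1) becomes

$$\dot x_i=(L/k)\tanh x_i-\mu x_i,\qquad i=1,\dots,k.$$

The right side has a positive zero $\sigma$, and the cube $[-\sigma,\sigma]^k$ is invariant. So every positive integer below $L/\mu$ occurs as a dimension in Theorem 4.4.

**Example 5.3** (Demicontractive operators cannot be added to the family). There is a continuous $0$-demicontractive operator $S$ on $H=\mathbb R\times\ell_2$, bounded on bounded sets and with $I-S$ demiclosed at zero, such that $\dot z=Sz-z$, $z(0)=0$ has no local forward solution.

*Proof.* By Godunov's theorem [5], there is a continuous $f:\mathbb R\times\ell_2\to\ell_2$ for which $\dot x=f(t,x)$, $x(0)=0$ has no solution near $t=0$. After reversing time if necessary, it has none on any interval $[0,T]$.

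Put $W(z)=(1,f(z))$. Choose $r\in(0,1]$ and $M\ge1$ with $\|W(z)\|\le M$ for $\|z\|\le r$, and let $p=(M^2+M,0)$. Let $\psi:H\to[0,1]$ be continuous, equal to $1$ for $\|z\|\le r/2$ and to $0$ for $\|z\|\ge r$. Define

$$V(z)=\psi(z)W(z)+(1-\psi(z))(p-z),\qquad S=I+V.$$

The convex set $\{v:\langle v,p-z\rangle\ge\|v\|^2\}$ contains $p-z$, and it contains $W(z)$ when $\|z\|\le r$. Hence it contains $V(z)$, and so $\|Sz-p\|\le\|z-p\|$.

For $\|z\|\le r$ the first coordinate of $V(z)$ is at least $1$. Elsewhere $V(z)=p-z$. Therefore $V(z_n)\to0$ implies $z_n\to p$. So $p$ is the only fixed point, and $I-S$ is demiclosed at zero.

Near the origin $V=W$. A forward solution of $\dot z=V(z)$ from $0$ would thus solve Godunov's equation. □
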